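# Program Independent Test Sets and the Second Jump

Claude

*Autonomous unpublished manuscript*

***Abstract*—A testing agent, in the sense of Cherniavsky and Smith, maps a program to a finite sample that separates the program's function from the other members of a given set of total recursive functions. The sample may change when the program is rewritten. We ask whether this can be prevented. A single set is constructed, testable with one input per program, for which an agent using at most $k$ samples per function exists relative to an oracle $A$ if and only if $A$ computes $\emptyset''$. This holds for every $k\ge 1$, and $\emptyset''$ suffices for all testable sets with $k=1$. The constant bound is essential. If the number of samples for $f$ may grow as any unbounded nondecreasing recursive function of the least program for $f$, then some oracle not computing $\emptyset''$ serves for all testable sets, although the halting problem does not. The same results hold for computing canonical forms of total programs, and they extend the theorem of Adleman and Blum on inference with oracles.**

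***Index Terms*—Inductive inference, oracles, program testing, recursion theory, standardization.**

## I. Introduction

A test set can be regarded as belonging to a function or to a program. Cherniavsky and Smith [4] describe testing as the search for a finite sample of a *function*. Their formal testing agent, however, receives a *program*, and two programs for one function may be given different samples. Does the difference matter? If a set of functions is testable, can it be tested so that rewriting a program, without changing its behavior, never changes its test set? Failing that, will a few test sets per function do?

Our main result is that one test set per function costs exactly $\emptyset''$, and that no constant number of test sets costs less (Theorem 8). One set witnesses this for all oracles and all constants. It is adequately tested by running each program on its own text. On the other hand, an arbitrarily slow recursive growth in the number of test sets removes the need for $\emptyset''$ (Theorem 12), though not the need for something beyond the halting problem (Theorem 15). All sets considered consist of total recursive functions.

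The closest earlier work concerns *standardization*, the conversion of all programs for a function into one program for it. Standardization in the limit was introduced by Kinber [13] and developed in [6], [7]; see [9] for more recent work on languages. The fact that the recursive functions cannot all be standardized in the limit belongs to that literature. It is the case of Theorem 8 with the halting problem as oracle and one value per function. Adleman and Blum [1] proved that an oracle permits inference of all recursive functions just when it is high. Meyer [15] proved that recognizing *minimal* programs has the degree of $\emptyset''$.

Our lower bound assumes much less than these last two results. The procedure is handed a program, its output may be of any size, it may give $k$ different answers for one function, and it need not halt on programs that are not total. Nor can the bound be obtained by deciding equivalence, since the halting problem already decides whether two total programs are equivalent.

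Hoyrup and Rojas [10] showed that, for single valued tasks, a program is worth as much as its input/output behavior together with a bound on its size. Brattka [3] showed that recovering *some* program from those data takes exactly the halting problem. Our results measure the further cost of making the answer independent of the bound. To our knowledge, the question has not been asked for testing, and neither threshold was known for standardization.

## II. Notation

Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ [16]. A *recursive function* is total. Its least program is written $\mathrm{mi}(f)$. The $e$th partial function recursive in $Z$ is $\Phi^Z_e$, the jump of $Z$ is $Z'$, and $K=\emptyset'$. The oracle $A$ is *high* if $\emptyset''\le_T A'$. We use a recursive pairing function $\langle\cdot,\cdot\rangle$. An *order* is a recursive, nondecreasing, unbounded function with positive values.

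Functions are identified with their graphs. The *height* of a finite function is the largest number in its domain, or $0$ if the domain is empty. For $G\subseteq N\times N$, the $j$th *column* of $G$ is $G_j=\{n\mid (j,n)\in G\}$.

## III. Notions of Stability

An *$A$-agent* is a partial $A$-recursive map $T$ from programs to canonical indices of finite functions. These are the semicanonical agents of [4], relativized to $A$. Following [4], $T$ is *adequate* for a set $S$ of recursive functions if, whenever $f,\varphi_i\in S$, the value $T(i)$ is defined and
$$T(i)\subset f \iff \varphi_i=f .$$
We say that $S$ *has* an agent if the agent is adequate for $S$. We call $S$ *testable* if it has an agent that uses no oracle. Other kinds of agents appear in Section V.

Put $T[f]=\{T(i)\mid \varphi_i=f\}$. An agent for $S$ is

- *$k$-stable* if $|T[f]|\le k$ for all $f\in S$;
- *$h$-stable*, for an order $h$, if $|T[f]|\le h(\mathrm{mi}(f))$ for all $f\in S$;
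- *finitely stable* if $T[f]$ is finite for all $f\in S$.

Thus a 1-stable agent assigns test sets to functions.

An *$A$-standardizer* is a partial $A$-recursive function $\nu$ such that $\nu(i)$ is defined and $\varphi_{\nu(i)}=\varphi_i$ whenever $\varphi_i$ is total. Stability of standardizers is defined as above, with $f$ ranging over all recursive functions.

*Lemma 1:* If $T$ is an oracle free agent for $S$ and $\nu$ is an $A$-standardizer, then $T\circ\nu$ is an $A$-agent for $S$, and $|(T\circ\nu)[f]|\le|\nu[f]|$ for $f\in S$. There is a 1-stable $\emptyset''$-standardizer.

*Proof:* The first claim is immediate. For the second, program equivalence is $\Pi^0_2$, so $\emptyset''$ computes $i\mapsto \mathrm{mi}(\varphi_i)$. □

The question is not visible in the examples of [4]. The agents of its Theorems 1 and 5 are 1-stable, and for recursively enumerable (r.e.) sets stability is free.

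*Theorem 2:* A testable r.e. set of recursive functions has a 1-stable agent that uses no oracle.

*Proof:* Let $S=\{\varphi_{q(n)}\mid n\in N\}$ with $q$ recursive, and let $T$ be an agent for $S$. On input $i$, output $T(q(n))$ for the least $n$ with $T(q(n))\subset\varphi_i$. If $\varphi_i\in S$, this is the least $n$ with $\varphi_{q(n)}=\varphi_i$. □

A stable agent may still read the program. A *black box* $A$-agent may not: it is a machine with oracle $A$ that queries values of $\varphi_i$ and then outputs a finite function. Black box agents are 1-stable on the sets for which they are adequate, but they are weaker than 1-stable agents whatever oracle they are given. The proof uses an idea of Friedberg [8], in the form given in [10].

*Theorem 3:* For every $A$ there is a set that has a 1-stable oracle free agent but no black box $A$-agent.

*Proof:* Run the $e$th black box $A$-agent on the constant function $\gamma_e$ with value $\langle e,0\rangle$. If it does not output a subset of $\gamma_e$, put $\gamma_e$ into $S$.

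Otherwise, choose $m\ge1$ above all its queries to $\gamma_e$ and above the height of its output. For $v\ge1$, let $\gamma_{e,v}$ equal $\langle e,0\rangle$ below $m$ and $\langle e,v\rangle$ from $m$ on. Only finitely many of these functions have a program below $m$. Put into $S$ two that do not. The $e$th agent gives both the same test set, and both contain it. In either case the $e$th agent fails on $S$.

Now let $T(i)=\{(z,\varphi_i(z))\}$, where $z\le i$ is least with $\varphi_i(z)\ne\varphi_i(0)$, and $z=0$ if there is no such number. Every program for $\gamma_e$ gives $z=0$. Every program for a chosen $\gamma_{e,v}$ gives $z=m$. So $T$ is adequate and 1-stable. □

## IV. The Cost of Stable Testing

The lower bound has two parts. First, bounds on a finite $\Sigma^0_2$ set are converted into programs for one function. Then it is shown that no oracle that fails to compute $\emptyset''$ can reduce all such bounds to $k$ values.

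Let $P_0,P_1,\ldots$ be an effective list of the primitive recursive binary predicates, and put
$$V_x=\{m\ge1\mid P_x(m,s)\text{ holds for all but finitely many }s\}.$$
Call $x$ *silent* if $P_x$ is always false. Let $Z$ be $\emptyset$ or $K$. From an index $u$ of a $Z$-r.e. set $W$ of positive integers we can compute a number $x=x_Z(u)$ with $V_x=W$. For $Z=K$, this is the usual normal form of $\Sigma^0_2$ sets. For $Z=\emptyset$, let $P_x(m,s)$ say that $m$ is enumerated within $s$ steps. Then $x_\emptyset(u)$ is silent whenever $W$ is empty.

The following construction is a relative of the proof that the index set of the recursive sets is $\Sigma^0_3$-complete [16].

*Lemma 4:* There are total functions $f_x$ with values in $\{\langle x,0\rangle,\langle x,1\rangle\}$, a recursive function $p(x,m,a)$, and a $K$-recursive function $\alpha(x,m)\le m$, with the following properties.

1) If no member of $V_x$ exceeds $m$, then $p(x,m,\alpha(x,m))$ is a program for $f_x$.
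2) If $m\in V_x$, then no $j<m$ is a program for $f_x$.
3) If $x$ is silent, then every $p(x,m,a)$ is a program for $f_x$.

*Proof:* Fix $x$. Let $o(m,s)$ be the number of $t<s$ for which $P_x(m,t)$ is false. For $m\ge1$, the function $o(m,\cdot)$ is bounded just when $m\in V_x$. Let $\ell_m(s)$ be the greatest $n\le s$ such that
$$o(m',s)\ge n\quad\text{for all } m' \text{ with } m<m'\le n .$$
Then $\ell_m(s)$ is nondecreasing in both $m$ and $s$. If $V_x$ has no member above $m$, then $\ell_m$ is unbounded. If $m'\in V_x$ and $m'>m$, then every qualifying $n$ is below $m'$ or at most $\sup_s o(m',s)$, so $\ell_m$ is bounded. If $x$ is silent, then $\ell_m(s)=s$.

We enumerate a set $B$, initially empty.

> *Begin stage $s$.* Consider each $j\le s$ that has not yet acted. Look for a number $z$ of the form $\langle j,w\rangle$ such that $\ell_j(s)\le z<s$ and $\varphi_j(z)$ converges to $\langle x,0\rangle$ within $s$ steps. If there is one, put the least such $z$ into $B$ and say that $j$ *acts*. *End stage $s$.*

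Let $B_s$ be the set at the end of stage $s$, and let $f_x(z)=\langle x,B(z)\rangle$, identifying sets with characteristic functions. Let $\alpha(x,m)$ be the number of $j<m$ that ever act. This number is recursive in $K$.

> *Begin program $p(x,m,a)$.* On input $z$, find the first $s$ such that either
>
> a) $z<\ell_0(s)$, or
>
> b) $z<\ell_m(s)$ and at least $a$ of the numbers $j<m$ have acted by the end of stage $s$.
>
> Output $\langle x,B_s(z)\rangle$. *End program.*

For 1), let $a=\alpha(x,m)$. Since $\ell_m$ is unbounded, b) eventually holds, so the program is total. We check that $z$ cannot enter $B$ at a stage $s'>s$. If a) holds at $s$, then $z<\ell_j(s')$ for every $j$. If b) holds at $s$, then no $j<m$ acts again, and $z<\ell_j(s')$ for every $j\ge m$. In both cases $B_s(z)=B(z)$.

For 2), suppose $j<m$ and $\varphi_j=f_x$. If $j$ acts with $z$, then $\varphi_j(z)=\langle x,0\rangle\neq f_x(z)$. So $j$ never acts, and $\varphi_j(\langle j,w\rangle)=\langle x,0\rangle$ for every $w$. But $\ell_j$ is bounded because $m\in V_x$. Hence $j$ eventually acts, a contradiction.

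For 3), $\ell_j(s)=s$ for all $j$ and $s$. So $B$ is empty, and a) eventually holds on every input. □

Suppose $V_x$ is finite. Then $f_x$ is recursive by 1). If $V_x$ is also nonempty, with maximum $m$, define a companion function
$$g_x(z)=\begin{cases}f_x(z),& z<m;\\ \langle x,v\rangle,& z\ge m,\end{cases}$$
where $v\ge2$ is least such that $\mathrm{mi}(g_x)\ge m$. Such a $v$ exists because different values of $v$ give different functions.

For a set $X$ of numbers $x$ with $V_x$ finite, let $S(X)$ consist of the functions $f_x$ and, when defined, $g_x$, for $x\in X$. Let $S^\circ$ be $S(X)$ for the set $X$ of all $x$ with $V_x$ finite.

*Theorem 5:* The agent $T(i)=\{(i,\varphi_i(i))\}$ is adequate for $S^\circ$.

*Proof:* Functions belonging to different numbers $x$ disagree everywhere. If $m=\max V_x$, then $f_x$ and $g_x$ disagree at every $z\ge m$. All programs for either function are at least $m$. □

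Any test set for $f_x$ must reach $\max V_x$ in order to exclude $g_x$. An agent therefore turns bounds on $V_x$ into other bounds on $V_x$.

*Lemma 6:* Let $Z$ be $\emptyset$ or $K$, let $Z\le_T A$, and let $T$ be an $A$-agent for $S(X)$. There is a partial $A$-recursive function $b$ such that the following hold whenever $u$ is an index of a $Z$-r.e. set $W$ of positive integers and $x=x_Z(u)\in X$.

1) If $W=\emptyset$, then for every $m$ the value $b(u,m)$ is defined and is the height of a member of $T[f_x]$.
2) If $m=\max W$ and $b(u,m)$ is defined, then $b(u,m)\ge m$.

*Proof:* For $Z=K$, let $b(u,m)$ be the height of $T(p(x,m,\alpha(x,m)))$. For $Z=\emptyset$, let it be the largest height of $T(p(x,m,a))$ for $a\le m$, undefined if any of these values is undefined.

If $W=\emptyset$, all the programs used compute $f_x$. This follows from Lemma 4, part 1) when $Z=K$ and part 3) when $Z=\emptyset$.

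If $m=\max W$, one of the programs used computes $f_x$. Its test set is contained in $f_x$ but not in $g_x$, so its height is at least $m$. □

For the second part of the lower bound, fix $k\ge1$ and a $Z$-recursive enumeration of $Z'$. For $e\in Z'$, let $t(e)\ge1$ be the stage at which $e$ appears. For $k$-tuples $\bar y$ and $\bar e$, let $u(\bar y,\bar e)$ be an index, found effectively, of the $Z$-r.e. set
$$W(\bar y,\bar e)=\{t(e_r)\mid 1\le r\le k,\ e_r\in Z',\ y_r\in Z'\}.$$
The numbers $e_r$ supply candidates that appear unpredictably late. The numbers $y_r$ decide whether each candidate is admitted.

*Lemma 7:* Let $Z\le_T A$. Suppose $b$ is partial $A$-recursive and the following hold for all $\bar y,\bar e$, where $u=u(\bar y,\bar e)$ and $W=W(\bar y,\bar e)$.

1) If $W=\emptyset$, then $b(u,\cdot)$ is total and takes at most $k$ values.
2) If $m=\max W$ and $b(u,m)$ is defined, then $b(u,m)\ge m$.

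Then $Z'\le_T A$.

*Proof:* Suppose $Z'\not\le_T A$. Since $Z'$ is r.e. in $A$, its complement is not. Call $\bar e$ *ordered* if all its entries are in $Z'$ and $t(e_1)<\cdots<t(e_k)$.

We first choose $y_k,y_{k-1},\ldots,y_1$, in that order, all outside $Z'$. Suppose $y_{r+1},\ldots,y_k$ have been chosen. Let $Y_r$ be the set of values of $y_r$ for which there are $y_1,\ldots,y_{r-1}$ and an ordered $\bar e$ such that
$$b(u(\bar y,\bar e),t(e_r))\text{ is defined and less than }t(e_r).$$
The set $Y_r$ is r.e. in $A$. If $y_r\in Z'$ and $\bar e$ is ordered, then $\max W(\bar y,\bar e)=t(e_r)$, whatever $y_1,\ldots,y_{r-1}$ may be. So by 2), $Y_r$ is disjoint from $Z'$. It cannot be the whole complement of $Z'$, and we choose $y_r\notin Z'\cup Y_r$.

With this $\bar y$ fixed, $W(\bar y,\bar e)$ is empty for every $\bar e$. By 1), all values $b(u(\bar y,\bar e),m)$ are defined. By the choice of $\bar y$,
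$$b(u(\bar y,\bar e),t(e_r))\ge t(e_r)\quad\text{for all ordered }\bar e\text{ and all }r.\tag{1}$$

Next we choose $\bar e$. Let $\Gamma(n,m)$ be the largest of $m$ and the numbers $b(u(\bar y,\bar e),m)$ for $\bar e\in\{0,\ldots,n\}^k$. This is a total $A$-recursive function. An *$n$-chain of length $q$* is a sequence $e_1,\ldots,e_q$ of members of $Z'\cap\{0,\ldots,n\}$ such that, with $m_0=0$ and $m_r=t(e_r)$,
$$m_r>\Gamma(n,m_{r-1})\qquad(1\le r\le q).$$

We claim that there is an $n$-chain of length $k$ for some $n$. The argument is a maximal count device familiar from the theory of bounded queries (compare [14]). If the claim fails, let $q<k$ be greatest such that $n$-chains of length $q$ exist for infinitely many $n$; the length $0$ always qualifies. Choose $n_0$ such that no $n\ge n_0$ has a chain of length $q+1$. Given $z$, use $A$ to search for an $n\ge\max(z,n_0)$ and an $n$-chain of length $q$. This chain cannot be extended by $z$. Hence $z\in Z'$ just when $z$ appears by stage $\Gamma(n,m_q)$. This makes $Z'$ recursive in $A$, a contradiction.

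Let $\bar e$ be a chain of length $k$, and put $u=u(\bar y,\bar e)$. The tuple $\bar e$ is ordered because $\Gamma(n,m)\ge m$. The definition of a chain and (1) give
$$b(u,m_0)<m_1\le b(u,m_1)<m_2\le\cdots<m_k\le b(u,m_k).$$
So $b(u,\cdot)$ takes $k+1$ values, contrary to 1). □

*Theorem 8:* For every oracle $A$ and every $k\ge1$, the following are equivalent.

1) $\emptyset''\le_T A$.
2) There is a $k$-stable $A$-standardizer.
3) Every testable set has a $k$-stable $A$-agent.
4) $S^\circ$ has a $k$-stable $A$-agent.

*Proof:* Lemma 1 shows that 1) implies 2) and that 2) implies 3). Theorem 5 shows that 3) implies 4).

Assume 4). Since $|T[f_x]|\le k$, the function $b$ of Lemma 6 satisfies the hypotheses of Lemma 7. Applying both lemmas with $Z=\emptyset$ gives $K\le_T A$. They may now be applied again with $Z=K$, which gives $K'\le_T A$. □

Although all constants have the same cost for $S^\circ$, each additional test set per function makes more sets testable.

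*Theorem 9:* For each $k\ge1$ there is a set that has a $(k+1)$-stable oracle free agent, but has a $k$-stable $A$-agent only if $K\le_T A$.

*Proof:* Take $Z=\emptyset$, and let $X$ consist of the numbers $x_\emptyset(u(\bar y,\bar e))$ for all $k$-tuples $\bar y,\bar e$. By Lemmas 6 and 7, a $k$-stable $A$-agent for $S(X)$ gives $K\le_T A$.

For the other claim, on input $i$ read $x$ from $\varphi_i(0)$, and find the first pair $(\bar y,\bar e)$ with $x=x_\emptyset(u(\bar y,\bar e))$. Let $n$ be the largest of $0$ and those $t(e_r)$ that are defined and at most $i$. Output $\{(n,\varphi_i(n))\}$.

Each member of $S(X)$ receives at most $k+1$ test sets, and each test set determines $x$. If $V_x$ is nonempty, its maximum $m$ is one of the $t(e_r)$, and $i\ge m$. So $n\ge m$, and the test set separates $f_x$ from $g_x$. □

## V. Stable Testing and Inference

Two more liberal kinds of agents are considered in [4]. An *$A$-r.e. agent* uses $A$ to enumerate the pairs of $T(i)$, without announcing when it has finished. An *$A$-limiting agent* has $T(i)=\lim_s T(i,s)$ for a total $A$-recursive approximation. Limiting standardizers are defined in the same way. Adequacy and stability refer to the final values. For these agents, the cost of stability is the same as the cost of inference.

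*Lemma 10 (Adleman and Blum [1]):* There is an $A$-recursive machine whose conjectures, on the initial segments of any recursive function $f$, converge to a program for $f$, if and only if $A$ is high.

*Theorem 11:* For every oracle $A$ and every $k\ge1$, the following are equivalent.

1) $A$ is high.
2) Every set with an oracle free r.e. agent has a 1-stable $A$-r.e. agent.
3) $S^\circ$ has a $k$-stable $A$-limiting agent.
4) There is a $k$-stable $A$-limiting standardizer.

*Proof:* Assume 1), and take the machine of Lemma 10. Given $i$, let $p_s$ be its conjecture on the first $s$ values of $\varphi_i$. If $\varphi_i$ is total, then $p=\lim_s p_s$ is a program for $\varphi_i$ that depends only on the function $\varphi_i$. This gives 4).

For 2), let $T$ be an r.e. agent for $S$. At step $s$, enumerate the pairs that belong to $\varphi_i$ and appear in $T(p_s)$ within $s$ steps. For $\varphi_i\in S$, the resulting set depends only on the function $\varphi_i$. It is finite, contains $T(p)$, and is contained in $\varphi_i$. So this agent is adequate and 1-stable.

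Statement 2) implies 3), since an r.e. agent is a special limiting agent. Finally, an $A$-recursive limit can be found with $A'$ whenever it exists. Hence 3) yields a $k$-stable $A'$-agent for $S^\circ$, and 4) yields a $k$-stable $A'$-standardizer. Either gives $\emptyset''\le_T A'$ by Theorem 8. □

Only the "if" half of Lemma 10 was used. The implication from 4) to 1) strengthens the other half. Highness remains necessary even when the inference machine is given a program for its input and may converge to any of $k$ answers, depending on which program it was given.

## VI. Slowly Growing Numbers of Test Sets

The proof of Lemma 7 needs $k$ to be known before the function is chosen. The next theorem shows that this limitation belongs to the problem itself.

*Theorem 12:* Let $h$ be an order and let $C\not\le_T K$. There is an oracle $A$ with $C\not\le_T A$ for which an $h$-stable $A$-standardizer exists. Every testable set then has an $h$-stable $A$-agent. In particular, $A$ can be chosen so that $\emptyset''\not\le_T A$.

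Two lemmas precede the proof. The first says that the halting problem can give each recursive function a unique *name*, although by Theorem 8 it cannot give each a unique *program*. This is the distinction between complete invariants and canonical forms drawn in [2]. The use of completions follows Jockusch [11].

*Lemma 13:* There is a $K$-recursive function $\iota$ such that, for total $\varphi_i$ and $\varphi_{i'}$, we have $\iota(i)=\iota(i')$ just when $\varphi_i=\varphi_{i'}$. Moreover, $\iota(i)\le\mathrm{mi}(\varphi_i)$.

*Proof:* Consider the sets $L\subseteq N^3$ such that, for every $j$, the set $L_j=\{(z,y)\mid(j,z,y)\in L\}$ is the graph of a partial function extending $\varphi_j$. These sets form a nonempty $\Pi^0_1$ class. By the low basis theorem [12], every such class has a member $L$ with $L'\le_T K$. Fix one.

Let $\iota(i)$ be the least $j$ with $\varphi_i\subseteq L_j$. This condition is $\Pi^0_1$ in $L$, so $K$ decides it. It depends only on the function $\varphi_i$, and it holds for $j=\mathrm{mi}(\varphi_i)$. If $\varphi_i$ is total, then $L_{\iota(i)}=\varphi_i$, so $\iota(i)$ determines $\varphi_i$. □

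The second lemma hides an arbitrary function among a slowly growing number of alternatives. Its proof adapts the compactness method of cone avoidance [5], [12].

*Lemma 14:* Let $F$ be any partial function on $N$, let $h$ be an order, and let $C\not\le_T K$. There is a set $Q\subseteq N\times N$ containing the graph of $F$ such that $|Q_j|\le h(j)$ for all $j$, and $C\not\le_T Q\oplus K$.

*Proof:* Say that a set has *width $w$* if each of its columns has at most $w$ members. The construction of $Q$ is not effective. Between steps we have numbers $c,d,w$ with $w\le h(c)-d$, and a set $G$ of width $w$. The columns $Q_j$ for $j<c$ have been fixed as finite sets. We have promised that
$$G_j\subseteq Q_j\quad\text{and}\quad |Q_j|\le h(j)-d\qquad\text{for all }j\ge c.\tag{2}$$
Initially $c=d=0$, $w=1$, and $G$ is the graph of $F$. Both $G$ and $d$ will only grow, so later promises imply earlier ones. Step $e$ ensures that $\Phi_e^{Q\oplus K}\ne C$.

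*Begin step $e$.* Increase $c$ at least once, and until $h(c)-d\ge3w$, setting $Q_j=G_j$ for each column passed. This respects (2).

A *patch* is a finite partial function $\tau$ from $\{(j,n)\mid j\ge c\}$ to $\{0,1\}$ with at most $h(j)-d-w$ ones in each column $j$. It *allows* a set $H$ if it assigns $0$ to no member of $H$. Write $\Phi_e^\tau(n)=v$ if machine $e$ on input $n$ outputs $v$, with all its queries answered by $K$, the fixed columns, and $\tau$. Put
$$U=\{(n,v)\mid\text{every }H\text{ of width }w\text{ is allowed by a patch }\tau\text{ with }\Phi_e^\tau(n)=v\}.$$
The sets of width $w$ form a compact class, and each patch allows a clopen class of sets. So $(n,v)\in U$ just when finitely many patches giving the output $v$ together allow all sets of width $w$. Whether a given finite list of patches does so is decidable, since only finitely many pairs are involved. Hence $U$ is r.e. in $K$.

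*Case 1:* Some $(n,v)\in U$ has $v\ne C(n)$. Choose a patch $\tau$ that allows $G$ and has $\Phi_e^\tau(n)=v$. Increase $c$ past the columns mentioned by $\tau$. For each column $j$ passed, let $Q_j$ be $G_j$ together with the ones of $\tau$ in that column. Then $|Q_j|\le h(j)-d$, and $Q$ agrees with $\tau$. Thus $\Phi_e^{Q\oplus K}(n)=v\ne C(n)$.

*Case 2:* There is no such pair. Since $C\not\le_T K$, some pair $(n,C(n))$ is missing from $U$. Let $H$, of width $w$, witness this. Replace $(G,d,w)$ by $(G\cup H,\ d+w,\ 2w)$. The inequality $w\le h(c)-d$ is preserved by the choice of $c$. By the new promise (2), every finite part of the final $Q$ in the columns $j\ge c$ is a patch, in the sense defined at this step, and it allows $H$. So $\Phi_e^{Q\oplus K}(n)$ cannot converge to $C(n)$.

*End step $e$.*

Every column is eventually fixed, and the initial promise gives the remaining properties of $Q$. □

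*Proof (of Theorem 12):* For total $\varphi_i$, put $F(\iota(i))=\mathrm{mi}(\varphi_i)$. This is well defined by Lemma 13. Take $Q$ from Lemma 14, and let $A=Q\oplus K$.

Given $i$, use $A$ to find $j=\iota(i)$ and the finite set
$$D=\{p\le i\mid p\in Q_j,\text{ and }\varphi_p,\varphi_i\text{ agree wherever both are defined}\}.$$
Let $\nu(i)$ be the program, obtained from $D$ alone, that runs all members of $D$ in parallel on its input and returns the first answer. This is the amalgamation technique of inductive inference; see [3], [7].

Suppose $\varphi_i=f$ is total. Then $\mathrm{mi}(f)\in D$, and every member of $D$ computes a subfunction of $f$. So $\varphi_{\nu(i)}=f$.

As $i$ ranges over the programs for $f$, the number $j$ is constant. The set $D$ is always a nonempty initial part of the one set $\{p\in Q_j\mid\varphi_p\subseteq f\}$. Therefore
$$|\nu[f]|\le|Q_j|\le h(j)\le h(\mathrm{mi}(f)).$$
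The claim about testable sets follows from Lemma 1. □

Theorem 12 does not make the oracle dispensable. Even finite stability, with no bound at all, requires more than the halting problem.

*Theorem 15:* If $S^\circ$ has a finitely stable $A$-agent, then $A\oplus K$ computes a total function $\delta$ with $\delta(e)\ne\Phi_e^K(e)$ whenever the latter is defined. In particular, $A\not\le_T K$.

*Proof:* Take $b$ from Lemma 6, with $Z=K$ and oracle $A\oplus K$. Let $u(y,e)$ be an index of the $K$-r.e. set that equals $\{\Phi_e^K(e)+1\}$ if $y\in K'$ and $\Phi_e^K(e)$ is defined, and is empty otherwise. Compute $\delta_y(e)$ by trying $n=0,1,\ldots$ until $b(u(y,e),n+1)\le n$, and returning that $n$.

If $y\notin K'$, then $b(u(y,e),\cdot)$ is total with finite range for every $e$, so $\delta_y$ is total. Let
$$Y=\{y\mid\text{for some }e,\ \delta_y(e)\text{ and }\Phi^K_e(e)\text{ are defined and equal}\}.$$
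This set is r.e. in $A\oplus K$, and it is disjoint from $K'$ by part 2) of Lemma 6.

If some $y$ lies outside $K'\cup Y$, take $\delta=\delta_y$. Otherwise $Y$ is the complement of $K'$, so $K'\le_T A\oplus K$. Then $A\oplus K$ can decide whether $\Phi_e^K(e)$ is defined, and so computes a suitable $\delta$. Finally, no such $\delta$ is recursive in $K$, as one sees by evaluating it at its own index. □

By Lemma 1, the same conclusion holds whenever there is a finitely stable $A$-standardizer.

## VII. Conclusions

Test sets in the model of [4] belong to programs in an essential way. There is a testable set for which every adequate agent, even a limiting one, gives some function infinitely many different test sets. Reducing this to a constant number, for all testable sets of recursive functions, takes exactly $\emptyset''$. For agents that work in the limit, it takes exactly a high oracle. Any unbounded nondecreasing recursive allowance can be met by an oracle that does not compute $\emptyset''$. No oracle lets black box agents test all testable sets.

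We have not obtained an exact description of the oracles that permit finitely stable testing. Theorems 12 and 15 give an existence result and a necessary condition. It also remains open whether different orders $h$ give different classes of oracles.
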